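\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Empirical Null Estimation in the Presence of Covariates: Identifiability and Minimax Rates under Additive Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-groups model with covariates when the null distribution is unknown. A non-null observation is null noise plus an independent effect, fewer than half of the observations are non-null, and the covariate changes only the prior probability of being non-null, in an unspecified way. We show that if this probability is not constant, and the noise and the effects have all exponential moments, then the model is identified among all noise and effect distributions. For a Gaussian null and arbitrary effects, suppose that the signal proportion is at most $\epsilon$, bounded away from $1/2$, and that a given score of the covariate is enriched among signals by at least $\lambda\in[0,1/4]$. The minimax rates for the null mean and variance are then $n^{-1/2}+\epsilon B^{-1/2}$ and $n^{-1/2}+\epsilon B^{-1}$, where $B=\log(e+n\epsilon^2)+(n\epsilon^2\lambda^2)^{1/4}$. Thus a covariate turns the known logarithmic rates into polynomial ones. One estimator attains these rates without knowing $\epsilon$ or $\lambda$, and it attains the parametric rate at every fixed parameter with nonzero enrichment. For a null of unknown shape and effects with tails $\exp(-c|u|^\beta)$, $\beta>1$, the minimax Kolmogorov risk is $\exp\{-\Theta((\log n/\log\log n)^{1-1/\beta})\}$, under non-degeneracy conditions. At $\beta=1$, uniformly consistent estimation is impossible.
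\end{abstract}

\section{Introduction}\label{sec:intro}

In large-scale testing, the test statistics $Y_1,\dots,Y_n$ are commonly treated as a sample from the two-groups model
\begin{equation}\label{eq:two}
Y_i\sim(1-\bar\pi)F_0+\bar\pi F_1,
\end{equation}
with null distribution $F_0$, signal distribution $F_1$ and signal proportion $\bar\pi$. Every $p$-value and every local false discovery rate is computed relative to $F_0$. Efron~\cite{Efron} observed that the theoretical null is often wrong, and proposed to estimate an \emph{empirical null} from the data. This is a hard problem. Even when $F_0=\N(\mu,\sigma^2)$ and $F_1$ is a location mixture of $F_0$, the minimax rates for $\mu$ and $\sigma^2$ at a fixed signal proportion are only $(\log n)^{-1/2}$ and $(\log n)^{-1}$~\cite{KG}. If the shape of $F_0$ is unknown as well, the data can always be explained as pure noise.

Many studies also record a covariate $X_i$ for each test. Deb, Saha, Guntuboyina and Sen~\cite{Deb} showed that, with $F_0$ known, covariates entering through a logistic or probit link can make $\bar\pi$ and $F_1$ identifiable. We ask what covariates reveal about $F_0$ itself. Two examples motivate the question.

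\begin{example}[Neural synchrony]\label{ex:neuro}
The data analyzed in~\cite{Scott,Deb} consist of $7004$ tests for interaction between pairs of neurons, with distance and tuning curve correlation as covariates. In~\cite{Deb}, a null $\N(0.61,0.66)$ is fitted by Efron's method and is then treated as known. The covariates play no part in this first step, although all later conclusions depend on it.
\end{example}

\begin{example}[Shared latent factors]\label{ex:factor}
Suppose that the noise in the $i$th statistic is $\ell_i^\top f+e_i$, where $f$ is an unobserved factor common to all tests, and the pairs $(\ell_i,e_i)$ are i.i.d.\ and independent of everything else. Given $f$, the noise variables are i.i.d. Their distribution is unknown, and it need not be Gaussian or even symmetric.
\end{example}

We suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d.\ with
\begin{equation}\label{eq:model}
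X\sim m\qquad\text{and}\qquad Y\mid X=x\ \sim\ (1-\pi(x))F_0+\pi(x)\,F_0*G,
\end{equation}
where all four components of $\vt:=(m,\pi,F_0,G)$ are unknown:
\begin{enumerate}
\item $m$ is a probability measure on a measurable space $\mathcal X$;
\item $\pi:\mathcal X\to[0,1]$ is measurable, and $\bar\pi:=\int\pi\,dm$ lies in $(0,1/2)$;
\item the null $F_0$ and the effect distribution $G$ are probability measures on $\R$, with $G(\{0\})=0$.
\end{enumerate}
Equivalently, $Y=V+ZU$, where $Z\mid X\sim\mathrm{Ber}(\pi(X))$ and where $V\sim F_0$, $U\sim G$ and $(X,Z)$ are independent. With $F_0=\N(0,1)$ known, this is the Gaussian location mixture model of~\cite{Scott,Deb}. As in those papers, $F_0$ and $G$ do not depend on $x$. All our results rely on this assumption.

We never model $\pi(\cdot)$. For estimation, we use the covariate through a fixed \emph{score} $w:\mathcal X\to[0,1]$, such as the indicator that two neurons are close. Its quality is measured by the \emph{enrichment}
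\[
\kappa:=\E[w(X)\mid Z=1]-\E[w(X)]=\Cov(w(X),\pi(X))/\bar\pi\ \in[-1,1].
\]
Neither the size nor the sign of $\kappa$ is assumed known.

\subsection{Our contributions}

\noindent{\bf Identifiability:} Theorem~\ref{thm:id} gives two conditions on $(F_0,G)$ that are necessary and sufficient for identifiability of~\eqref{eq:model}, when $\pi$ is non-constant and bounded away from $0$ and $1$, and the characteristic function of $F_0$ is nonzero on a dense set. Both conditions hold if $F_0$ and $G$ have all exponential moments. No link function, symmetry or sample of known nulls is needed.

\medskip
\noindent{\bf Gaussian null:} Theorem~\ref{thm:gauss} determines the minimax rates for $\mu$ and $\sigma^2$ up to constants, with no assumption on $G$. It covers all bounds $\bar\pi\le\epsilon$ with $\epsilon$ bounded away from $1/2$, and all bounds $|\kappa|\ge\lambda$ with $\lambda\in[0,1/4]$. At $\lambda=0$ it gives the logarithmic rates of~\cite{KG}. For fixed $\epsilon$ and $\lambda>0$ it gives $n^{-1/8}$ and $n^{-1/4}$. Our estimator adapts to $\epsilon$ and $\lambda$. At every fixed parameter with $\kappa\ne0$ its error is of order $n^{-1/2}$, and so is the diameter of an accompanying uniformly valid confidence set (Theorem~\ref{thm:rootn}).

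\medskip
\noindent{\bf Null of unknown shape:} Theorem~\ref{thm:np} determines the order of the logarithm of the minimax risk for $F_0$, when the effects have lighter than exponential tails and the problem is non-degenerate. The risk decays faster than every power of $\log n$ and more slowly than every power of $n$. The null need not have a density or any moments, and the estimator adapts to the tail of $G$.

\medskip
The proofs are collected in Appendix~\ref{sec:proofs}.

\subsection{Literature review}

Without covariates, Fourier estimators of a Gaussian null were introduced by Jin and Cai~\cite{JinCai}. Minimax rates were obtained in~\cite{CaiJin} for smooth effect distributions, in~\cite{Carpentier} for one-sided effects, and by Kotekal and Gao~\cite{KG} for arbitrary effects. All of them are logarithmic at a fixed signal proportion. Confidence intervals are studied in~\cite{WCG}, the cost of an unknown null for multiple testing in~\cite{RV}, and unknown symmetric nulls in~\cite{Xiang}. Null parameters appear in the covariate models of~\cite{Scott,LinTokdar}, but we know of no earlier minimax theory for them in that setting.

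When a covariate changes only the weights of a two-component mixture, the components lie on a line that the data determine. This observation, which is our~\eqref{eq:line}, is well known; see Henry, Kitamura and Salani\'e~\cite{HKS}. The difficulty is to find the right point on the line. The closest work is that of Jochmans, Henry and Salani\'e~\cite{JHS}, who find it by assuming that one component dominates the other in the tails; see also~\cite{HH} and the irreducibility condition of~\cite{SBH}. Their estimators use tail counts, and their limit theory excludes the Gaussian location model. We use the additive structure and the positivity of $G$ instead, and our polynomial rates come from bounded frequencies.

Deconvolution with unknown noise is known to be possible for dependent finite translation mixtures~\cite{GR}, for multivariate signals~\cite{GLL}, and for compound Poisson signals seen through several channels~\cite{Garnier}. In~\eqref{eq:model}, each unit gives one scalar measurement and the units are independent.

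Several of our tools are borrowed. Geometric sums go back at least to~\cite{KMM}. Testing a candidate noise variance through the positivity of the implied mixing measure is an idea of Lindsay~\cite{Lindsay}; see also~\cite{WuYang,WCG}. The logarithmic part of Theorem~\ref{thm:gauss} follows the Fourier arguments of~\cite{CaiJin,KG}, and our lower bounds also use moment matching as in~\cite{WuYang}.

\section{Identifiability in model~\eqref{eq:model}}\label{sec:id}

Write $\vp_\nu(t):=\int e^{itu}\nu(du)$ for a finite signed measure $\nu$, and $\delta_0$ for the point mass at zero. Let $H:=(1-\bar\pi)\delta_0+\bar\pi G$ be the law of $ZU$, let $F$ be the law of $Y$, and define the signed measure $D(S):=\Cov(w(X),\mathbf 1\{Y\in S\})$. Under~\eqref{eq:model},
\begin{equation}\label{eq:line}
F=F_0*H\qquad\text{and}\qquad D=\kappa\,(F-F_0).
\end{equation}
The law $P_\vt$ of $(X,Y)$ determines $F$ and $D$. If $\kappa\ne0$, then $F_0=F-D/\kappa$ is therefore determined up to the single number $\kappa$.

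\begin{defn}
A parameter $\vt$ is \emph{identifiable} if every parameter $\vt'$ of model~\eqref{eq:model} with $P_{\vt'}=P_\vt$ has $F_0'=F_0$, $G'=G$ and $\pi'=\pi$ $m$-a.e. We call $G$ a \emph{geometric sum} if, for some $\rho\in(0,1)$ and some probability measure $Q\ne\delta_0$, it equals
\[
\Gamma_\rho(Q):=\rho\sum_{j\ge1}(1-\rho)^{j-1}Q^{*j}
\]
conditioned on $\R\setminus\{0\}$.
\end{defn}

\begin{theorem}\label{thm:id}
Suppose that $\pi$ is not $m$-a.e.\ constant and that $\{t:\vp_{F_0}(t)\ne0\}$ is dense in $\R$. Consider the conditions:
\begin{enumerate}
\item[(a)] there is no finite $C$ with $F_0*G\le CF_0$;
\item[(b)] $G$ is not a geometric sum.
\end{enumerate}
If (a) and (b) hold, then $\vt$ is identifiable. If either fails and $\pi$ is bounded away from $0$ and $1$, then some $\vt'$ has $P_{\vt'}=P_\vt$ and $F_0'\ne F_0$.
\end{theorem}

\begin{corollary}\label{cor:id}
If $\pi$ is not $m$-a.e.\ constant, and the moment generating functions of $F_0$ and $G$ are finite on $\R$, then $\vt$ is identifiable.
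\end{corollary}

The moment conditions concern only the true parameter. The competing null and effect distributions are unrestricted.

\begin{remark}
Condition (a) says that the likelihood ratio of signal to null is unbounded. It is the irreducibility condition of~\cite{SBH}, and it prevents part of the null from being relabeled as signal. Condition (b) prevents part of the signal from being relabeled as null. If the noise itself contained occasional effects, some observations would carry two effects, one from the noise and one from the signal. Iterating, the apparent effect distribution would have to be a geometric sum.
\end{remark}

\section{Estimating a Gaussian null}\label{sec:gauss}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\|f\|^2:=\int|f(t)|^2\phi(t)\,dt$. The empirical versions of $F$ and $D$ are
\[
F_n:=\frac1n\sum_{i=1}^n\delta_{Y_i},\qquad D_n:=\frac1n\sum_{i=1}^n\big(w(X_i)-\bar w_n\big)\delta_{Y_i},
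\]
where $\bar w_n$ is the average of the $w(X_i)$.

\subsection{The estimator}\label{sec:est}

Fix an upper bound $\epsilon_0<1/2$ on $\bar\pi$ and a level $\alpha\in(0,1)$. Choose $A_0$ with $(1-\epsilon_0)(2\Phi(A_0)-1)>1/2$.

\medskip
\noindent{\bf Standardization:} Compute the median and the median absolute deviation of the first $\lfloor n/2\rfloor$ responses, and use them to center and scale the other responses. In this section, $F_n$ and $D_n$ are computed from the standardized second half.

\medskip
\noindent{\bf Feasible candidates:} A \emph{candidate} consists of a law $F_0'=\N(\mu',\sigma'^2)$ with $|\mu'|\le2A_0$ and $1/(2A_0)\le\sigma'\le2$, a number $\kappa'\in[-1,1]$, and a probability measure $H'$ with $\bar\pi':=H'(\R\setminus\{0\})\le\epsilon_0$. It defines $F'$ and $D'$ through~\eqref{eq:line}. It is \emph{feasible} if
\begin{equation}\label{eq:feas}
\|\vp_{F_n}-\vp_{F'}\|+\|\vp_{D_n}-\vp_{D'}\|<\eta:=4/\sqrt{\alpha n}.
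\end{equation}
For fixed $(\mu',\sigma',\kappa')$, this is a convex constraint on $H'$.

\medskip
\noindent{\bf Selection:} Let $p_n$ be the infimum of $\bar\pi'$ over feasible candidates. If $p_n<1/8$, select a feasible candidate with $\bar\pi'\le\min(p_n+1/n,1/8)$. Otherwise, select one whose $|\kappa'|$ is at least half the supremum over feasible candidates. Return its null parameters $(\hat\mu,\hat\sigma^2)$ on the original scale.

\medskip
If no candidate is feasible, return $(0,1)$. Since~\eqref{eq:feas} is strict, the selection can be made measurably, from candidates with rational parameters, atoms and weights.

\subsection{Minimax rates}

Let $\mathcal G(\epsilon,\lambda)$ be the set of parameters of model~\eqref{eq:model} with $\bar\pi\le\epsilon$, $|\kappa|\ge\lambda$ and $F_0=\N(\mu,\sigma^2)$ for some $\mu\in\R$ and $\sigma>0$. Define
\[
B:=\log(e+n\epsilon^2)+(n\epsilon^2\lambda^2)^{1/4},\qquad r_1:=\frac1{\sqrt n}+\frac{\epsilon}{\sqrt B},\qquad r_2:=\frac1{\sqrt n}+\frac{\epsilon}{B}.
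\]

\begin{theorem}\label{thm:gauss}
\begin{enumerate}
\item There are $C$ and $n_0$, depending only on $(\epsilon_0,\alpha,A_0)$, such that for all $n\ge n_0$, $\epsilon\in(0,\epsilon_0]$, $\lambda\in[0,1]$ and $\vt\in\mathcal G(\epsilon,\lambda)$,
\[
\P_\vt\Big\{\frac{|\hat\mu-\mu|}{\sigma}\le Cr_1\ \text{ and }\ \frac{|\hat\sigma^2-\sigma^2|}{\sigma^2}\le Cr_2\Big\}\ge1-\alpha .
\]
\item Suppose that $w$ attains the values $0$ and $1$. There is a universal $c>0$ such that, for all $n\ge1$, $\epsilon\in(0,1/2)$, $\lambda\in[0,1/4]$ and all estimators $\tilde\mu$ and $\tilde\sigma^2$,
\[
\sup_{\vt\in\mathcal G(\epsilon,\lambda)}\P_\vt\Big\{\frac{|\tilde\mu-\mu|}{\sigma}\ge cr_1\Big\}\ge\frac14,\qquad
\sup_{\vt\in\mathcal G(\epsilon,\lambda)}\P_\vt\Big\{\frac{|\tilde\sigma^2-\sigma^2|}{\sigma^2}\ge cr_2\Big\}\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[When does the covariate help?]
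The rates improve on those without covariates exactly when $n\epsilon^2\lambda^2\gg\log^4(e+n\epsilon^2)$. For fixed $\epsilon$, an enrichment $\lambda\gg(\log n)^2/\sqrt n$ is enough.
\end{remark}

\begin{remark}[Accuracy of small $p$-values]
The derivative of $\log(1-\Phi(z))$ is $O(1+|z|)$. On the event in part 1, plug-in $p$-values therefore have relative error $o(1)$, uniformly down to any level $n^{-k}$, if $r_1\sqrt{\log n}+r_2\log n\to0$. For fixed $\epsilon$, this condition holds when $\lambda\gg(\log n)^2/\sqrt n$ and fails when $\lambda=0$.
\end{remark}

\begin{remark}[Source of the exponents]
If two Gaussian nulls fit the same $(F,D)$, then by~\eqref{eq:line} one is close to the other convolved with a measure that has an atom at zero. That measure must then be nearly Gaussian. It can imitate three Gaussian moments, but positivity rules out the fourth. If it has mass of order $\epsilon$ at distance $a$ from zero, the discrepancy in $D$ is of order $\lambda\epsilon a^4$, while the mean and the variance move by $\epsilon a$ and $\epsilon a^2$.
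\end{remark}

The least favorable effects shrink with $n$. At a fixed parameter the rate is parametric.

\begin{theorem}\label{thm:rootn}
Let $\mathcal S_n$ be the set of pairs $(\mu',\sigma'^2)$ of all feasible candidates, on the original scale. For $n\ge n_0$, it contains $(\mu,\sigma^2)$ with probability at least $1-\alpha$ under every $\vt\in\mathcal G(\epsilon_0,0)$. If $\vt\in\mathcal G(\epsilon_0,0)$ is fixed and $\kappa\neq0$, there is $C_\vt<\infty$ such that, for all large $n$, with probability at least $1-\alpha$ the set $\mathcal S_n$ contains both $(\mu,\sigma^2)$ and $(\hat\mu,\hat\sigma^2)$ and has diameter at most $C_\vt/\sqrt n$.
\end{theorem}

\section{Estimating a null of unknown shape}\label{sec:np}

\subsection{The estimator}

We now compute $F_n$ and $D_n$ from the whole sample, without standardization. Eliminating $F_0$ from~\eqref{eq:line} gives $\vp_D\vp_H=\kappa\vp_F(\vp_H-1)$. Call a value $\kappa'\in\{\pm1/n,\pm2/n,\dots,\pm1\}$ \emph{admissible} if some probability measure $H'$ with $H'(\{0\})\ge1/2$ satisfies
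\begin{equation}\label{eq:adm}
\|\vp_{D_n}\vp_{H'}-\kappa'\vp_{F_n}(\vp_{H'}-1)\|<n^{-1/4}.
\end{equation}
Checking this is a convex least squares problem. Let $\hat\kappa$ be an admissible value of largest modulus, or $1$ if there is none. Identifying measures with their distribution functions, we define $\hat F_0(y)$ as $F_n(y)-D_n(y)/\hat\kappa$, truncated to $[0,1]$.

\subsection{Minimax rates}

For $\beta\in[1,\infty]$ and $\gamma\in(0,1/4)$, let $\mathcal A(\beta,\gamma)$ be the set of parameters of model~\eqref{eq:model} such that:
\begin{enumerate}
\item $\gamma\le\bar\pi\le1/2-\gamma$, $|\kappa|\ge\gamma$ and $G(\{|u|\ge\gamma\})\ge\gamma$;
\item some interval of length $2/\gamma$ has $F_0$-probability at least $3/4$;
\item $\int\exp(|\gamma u|^\beta)\,G(du)\le2$ if $\beta<\infty$, and $G([-1/\gamma,1/\gamma])=1$ if $\beta=\infty$.
\end{enumerate}
The second condition only bounds the scale of the null. The case $\beta=2$ covers Gaussian effects, and $\beta=\infty$ is the bounded support assumption used in~\cite{Deb}. Put $L_n:=\log n/\log\log n$.

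\begin{theorem}\label{thm:np}
Let $\beta\in(1,\infty]$. There are positive constants $c$, $C$ and $n_0$, depending only on $(\beta,\gamma)$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item The estimator $\hat F_0$, which does not depend on $(\beta,\gamma)$, satisfies
\[
\sup_{\vt\in\mathcal A(\beta,\gamma)}\E_\vt\|\hat F_0-F_0\|_\infty\le\exp\big(-cL_n^{1-1/\beta}\big).
\]
\item If $w$ attains the values $0$ and $1$, and $\gamma$ is below a universal constant, then every estimator $\tilde F_0$ satisfies
\[
\sup_{\vt\in\mathcal A(\beta,\gamma)}\E_\vt\|\tilde F_0-F_0\|_\infty\ge\exp\big(-CL_n^{1-1/\beta}\big).
\]
\end{enumerate}
Under the conditions on $w$ and $\gamma$ in part 2, the minimax risk over $\mathcal A(1,\gamma)$ is bounded away from zero.
\end{theorem}

\begin{remark}
The transition at $\beta=1$ reflects condition (b) of Theorem~\ref{thm:id}: a geometric sum can have exponential tails, but it cannot have all exponential moments. We do not determine the constant in the exponent. Nor do we study how best to choose $w$. A score learned from independent data can be used in all our upper bounds, by conditioning on those data.
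\end{remark}

\appendix
\section{Proofs of the main results}\label{sec:proofs}

The positive constants $c$ and $C$ may change from line to line. They depend only on the quantities allowed in the statement being proved. We use two facts repeatedly.

First, let $\xi_n:=\|\vp_{F_n}-\vp_F\|+\|\vp_{D_n}-\vp_D\|$, computed from $n$ observations. We have $\E|\vp_{F_n}(t)-\vp_F(t)|^2\le1/n$. Also
\[
\vp_{D_n}(t)-\vp_D(t)=\Big\{\frac1n\sum_{j=1}^n(w(X_j)-\E w(X))e^{itY_j}-\vp_D(t)\Big\}-(\bar w_n-\E w(X))\vp_{F_n}(t),
\]
and each of the two terms has second absolute moment at most $1/(4n)$. Hence
\begin{equation}\label{eq:xi}
\E\xi_n^2\le4/n.
\end{equation}

Second, we use Le Cam's two-point bound~\cite[Chapter 2]{Tsybakov}. If the laws of the sample under two parameters are within total variation distance $1/2$, then under one of them any estimator errs by at least half the distance between the two targets, with probability at least $1/4$.

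\subsection{Proof of Theorem~\ref{thm:id}}

Since $G\ne\delta_0$, the function $\vp_G$ is not identically $1$ on any neighborhood of zero. Hence $F_0*G\ne F_0$ and $F\ne F_0$.

\medskip
\noindent{\bf Sufficiency.} Suppose that $P_{\vt'}=P_\vt$, and apply~\eqref{eq:line} to both parameters with the score $w=\pi$. Then $\kappa>0$, so $D\ne0$ and $\kappa'\ne0$. With $\rho:=\kappa/\kappa'$,
\[
F_0'=F-\rho(F-F_0)=F_0*K,\qquad K:=\rho\delta_0+(1-\rho)H .
\]
Thus $F_0*H=F=F_0*K*H'$. As $\vp_{F_0}$ is nonzero on a dense set,
\begin{equation}\label{eq:renewal}
H=\rho H'+(1-\rho)H*H'.
\end{equation}
Put $q:=(G*G')(\{0\})\in[0,1]$. Then $(H*H')(\{0\})=(1-\bar\pi)(1-\bar\pi')+q\bar\pi\bar\pi'$, and the masses at zero in~\eqref{eq:renewal} give
\[
\bar\pi'\{1-(1+q)\bar\pi\}=\rho\,\bar\pi\{1-(1+q)\bar\pi'\}.
\]
Both proportions lie in $(0,1/2)$, so $\rho>0$.

If $\rho>1$, then $F_0'\ge0$ gives $(\rho-1)\bar\pi F_0*G\le\rho F_0$, contrary to (a). If $\rho<1$, iterating~\eqref{eq:renewal} gives $H=\Gamma_\rho(H')$, contrary to (b). Hence $\rho=1$, so $F_0'=F_0$, $H'=H$ and $G'=G$. Since $F_0*G\ne F_0$, the conditional laws of $Y$ then give $\pi'=\pi$ a.e.

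\medskip
\noindent{\bf Necessity.} Let $Q\ne\delta_0$ and $\Gamma:=\Gamma_\rho(Q)$. Let $G_1$ and $G_2$ be $\Gamma$ and $Q$ conditioned on $\R\setminus\{0\}$, and put $h_j:=\vp_{G_j}-1$. Then $\vp_\Gamma=1+c_1h_1$ and $\vp_Q=1+c_2h_2$ with $c_1,c_2\in(0,1]$. The identity $\Gamma=Q*(\rho\delta_0+(1-\rho)\Gamma)$ gives $h_2(1+sh_1)=rh_1$, where $s:=(1-\rho)c_1$ and $r:=(c_1-s)/c_2$. Therefore
\begin{equation}\label{eq:factor}
(1+sh_1)(1+ph_2)=1+(s+rp)h_1\qquad\text{for all }p\in\R.
\end{equation}
The masses at zero in $h_2(1+sh_1)=rh_1$ give $r=1-s-s(G_1*G_2)(\{0\})\in[1-2s,1-s]$. In particular, $s\to0$ and $r\to1$ as $\rho\to1$.

Suppose that (b) fails, so that $G=G_1$ for some $(\rho,Q)$. Since $\Gamma_{\rho_1\rho_2}(Q)=\Gamma_{\rho_1}(\Gamma_{\rho_2}(Q))$, we may take $\rho$ as close to $1$ as we like. Put
\[
F_0':=(1-s)F_0+sF_0*G,\qquad G':=G_2,\qquad\pi':=(\pi-s)/r.
\]
For $\rho$ near $1$ this is a parameter of the model, and~\eqref{eq:factor} with $p=\pi'(x)$ gives $P_{\vt'}=P_\vt$.

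Suppose that (a) fails. Take $Q=G$, so that $G_2=G$, and put
\[
F_0':=F_0-(s/r)(F_0*G-F_0),\qquad G':=G_1,\qquad\pi':=s+r\pi .
\]
For $\rho$ near $1$, the measure $F_0'$ is nonnegative and this is again a parameter of the model. Using~\eqref{eq:factor} with $p=\pi(x)$ and then with $p=-s/r$,
\[
\vp_{F_0'}(1+\pi'h_1)=\vp_{F_0}\{1-(s/r)h_2\}(1+sh_1)(1+\pi h_2)=\vp_{F_0}(1+\pi h_2).
\]
So $P_{\vt'}=P_\vt$. In both cases $F_0'\ne F_0$. \qed

\subsection{Proof of Corollary~\ref{cor:id}}

The function $\vp_{F_0}$ is entire, so its zeros are isolated. Write $M_\nu$ for the moment generating function of $\nu$. It is unbounded on $\R$ for every probability measure $\nu\ne\delta_0$. If $F_0*G\le CF_0$, then $M_G\le C$, which is impossible. So (a) holds. The moment generating function of $\Gamma_\rho(Q)$ is infinite wherever $M_Q\ge1/(1-\rho)$. So (b) holds. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}, part 1}\label{sec:upper}

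We start with two lemmas. For two candidates, write $\Delta:=\mu'-\mu$, $v:=\sigma'^2-\sigma^2$ and
\[
\psi(t):=\vp_{F_0'}(t)/\vp_{F_0}(t)=e^{i\Delta t-vt^2/2}.
\]
The first lemma does not use the covariate.

\begin{lemma}\label{lem:log}
Suppose that two candidates satisfy $\|\vp_F-\vp_{F'}\|\le2\eta$ and $\bar\pi,\bar\pi'\le\epsilon_1$, where $\eta\le\epsilon_1\le3$. Put $T^2:=\frac15\log(e\epsilon_1/\eta)$. If $\eta$ is below a constant depending on $\epsilon_0$, then $|\Delta|\le C\epsilon_1/T$ and $|v|\le C\epsilon_1/T^2$.
\end{lemma}

\begin{proof}
Both $\vp_H$ and $\vp_{H'}$ have modulus at most $1$ and real part at least $1-2\epsilon_0$. Hence $R:=\vp_H/\vp_{H'}$ takes values in a fixed compact set $\mathcal C\subset\mathbb C\setminus(-\infty,0]$, and $|R-1|\le C\epsilon_1$. We have $\vp_F-\vp_{F'}=\vp_{F_0}\vp_{H'}(R-\psi)$ and $|\vp_{F_0}(t)|^2\phi(t)\ge ce^{-5t^2}$. With $a:=\Delta T$ and $b:=vT^2$, it follows that
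\begin{equation}\label{eq:logint}
\int_0^1\big|e^{iax-bx^2/2}-R(Tx)\big|^2dx\le C\eta^2e^{5T^2}\le C\eta\epsilon_1.
\end{equation}

The integral $\int_0^1\operatorname{dist}(e^{iax-bx^2/2},\mathcal C)^2dx$ has a positive lower limit as $|a|+|b|\to\infty$. Indeed, if $|b|\to\infty$, the modulus of the exponential tends to $0$ or $\infty$ for every $x>0$. If $|a|\to\infty$, then for a fixed fraction of the values of $x$ it lies in a narrow sector around $(-\infty,0]$, at positive distance from $\mathcal C$. So for small $\eta$, \eqref{eq:logint} confines $(a,b)$ to a fixed bounded set.

On that set, $\int_0^1|e^{iax-bx^2/2}-1|^2dx\ge c(a^2+b^2)$, by Taylor expansion near the origin and by compactness elsewhere. By~\eqref{eq:logint} and $|R-1|\le C\epsilon_1$, this integral is at most $C\epsilon_1^2$.
\end{proof}

The second lemma produces the polynomial rates.

\begin{lemma}\label{lem:poly}
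Let $a^2+|b|\le1/10$, $\zeta>0$ and $s_0<1$. Let $K$ be a probability measure with $s:=K(\R\setminus\{0\})\le s_0$ and
\[
|\vp_K(j)-e^{ija-j^2b/2}|\le\zeta,\qquad j=1,2.
\]
Suppose that either $s\le1/4$, or there is a finite signed measure $K'$ of total mass one, of constant sign on $\R\setminus\{0\}$, with
\[
|\vp_{K'}(j)-e^{-ija+j^2b/2}|\le\zeta,\qquad j=1,2.
\]
Then $|b|\le C(\zeta+s^{1/2}\zeta^{1/2})$ and $|a|\le C(\zeta+s^{3/4}\zeta^{1/4})$, where $C$ depends only on $s_0$.
\end{lemma}

\begin{proof}
We may assume $\zeta\le1$. If $b<0$, then $|\vp_K(1)|\le1$ gives $|b|\le2\zeta$, and replacing $b$ by $0$ multiplies $\zeta$ by at most a constant. So assume $b\ge0$, and put $\omega:=a^2+b$. We first show that
\begin{equation}\label{eq:omega}
\omega\le C(\zeta+\sqrt{s\zeta}).
\end{equation}

\emph{Case 1: $s\le1/4$.} Let $W\sim\N(a,b)$. Then $\E W^2=\omega$ and $\E W^4\le3\omega^2$, so
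\[
0.48\,\omega\le\E(1-\cos W)\le\omega/2,\qquad\E(1-\cos W)^2\le\tfrac34\omega^2.
\]
Since $1-\cos u$ vanishes at zero, the Cauchy--Schwarz inequality gives
\[
0.48\,\omega-\zeta\le\int(1-\cos u)\,dK\le\Big\{s\int(1-\cos u)^2dK\Big\}^{1/2}\le\big\{s(\tfrac34\omega^2+3\zeta)\big\}^{1/2}.
\]
The right side is at most $0.44\,\omega+\sqrt{3s\zeta}$, which proves~\eqref{eq:omega}.

In the remaining cases $s>1/4$, and it suffices to prove $\omega\le C\sqrt\zeta$. Put $r:=e^{b/2}$ and $z:=u+a$. Up to errors of at most $\zeta$, the $K'$-integrals of $\cos z$, $\cos^2z$ and $\sin^2z$ are $r$, $(1+r^4)/2$ and $(1-r^4)/2$, and those of $\sin z$ and $\sin z\cos z$ are zero.

\emph{Case 2: $K'\le0$ off zero.} The function $(\cos z-\cos a)^2$ is nonnegative and vanishes at $u=0$. Hence
\[
0\ge\int(\cos z-\cos a)^2dK'\ge(r-\cos a)^2+\tfrac12(r^2-1)^2-C\zeta\ge c\omega^2-C\zeta .
\]

\emph{Case 3: $K'\ge0$ off zero.} Put $x:=r-1\ge b/2$ and $y:=1-\cos a$. The nonnegative function
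\[
q(u):=\{(x+y)\sin z+(\sin a)(\cos z-r)\}^2
\]
vanishes at $u=0$, and its Fourier coefficients are $O(\omega)$. Hence
\[
0\le\int q\,dK'\le-\frac{r^2-1}2\Big[(x+y)^2(r^2+1)-(r^2-1)\sin^2a\Big]+C\zeta\omega .
\]
Using $r^2+1\ge r+1$, $r^2-1=x(r+1)$ and $\sin^2a\le2y$, the bracket is at least $(r+1)(x^2+y^2)\ge2x^2$. Therefore $b^3\le C\zeta\omega$. The atom of $K$ at zero gives
\[
(1-s_0)y\le\int\{1-\cos(u-a)\}\,dK\le1-e^{-b/2}+\zeta,
\]
so $\omega\le C(b+\zeta)$. If $b\le\zeta$, then $\omega\le C\zeta$. Otherwise $\omega\le Cb$, and so $\omega^3\le C\zeta\omega$. This completes the proof of~\eqref{eq:omega}, and with it the bound on $b$.

Finally, by Cauchy--Schwarz and $\sin^2u\le2(1-\cos u)$,
\[
e^{-b/2}|\sin a|\le\zeta+\Big|\int\sin u\,dK\Big|\le\zeta+\{s(\omega+2\zeta)\}^{1/2}.
\]
The bound on $a$ follows from~\eqref{eq:omega} and $\sqrt{s\zeta}\le\max(\zeta,s^{3/4}\zeta^{1/4})$.
\end{proof}

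\noindent{\bf The truth is feasible.} The interval $[\mu-A_0\sigma,\mu+A_0\sigma]$ has $F$-probability at least $(1-\epsilon_0)(2\Phi(A_0)-1)>1/2$. Every interval of length $\sigma$ has $F$-probability at most $\phi(0)<0.4$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2e^{-cn}$ the first interval contains more than half of the first subsample, and every interval of length $\sigma$ contains less than half. The median is then within $A_0\sigma$ of $\mu$, and the median absolute deviation lies in $[\sigma/2,2A_0\sigma]$. So the standardized true parameter is a candidate.

Standardization changes neither $\bar\pi$, nor $\kappa$, nor the two losses. We condition on the first subsample and work on the standardized scale. By~\eqref{eq:xi}, applied to at least $n/2$ observations, the true candidate is infeasible with probability at most $8/(n\eta^2)=\alpha/2$. For $n\ge n_0$, we thus have an event $\Omega_n$ of probability at least $1-\alpha$ on which it is feasible. On $\Omega_n$, every feasible candidate satisfies
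\begin{equation}\label{eq:close}
\|\vp_F-\vp_{F'}\|+\|\vp_D-\vp_{D'}\|\le2\eta.
\end{equation}

\medskip
\noindent{\bf The logarithmic bound.} On $\Omega_n$ we have $p_n\le\epsilon$. The selected candidate has $\bar\pi'\le\epsilon+1/n$ if $p_n<1/8$, and $\bar\pi'\le1/2\le4\epsilon$ otherwise. Lemma~\ref{lem:log} with $\epsilon_1=4\epsilon+\eta$ gives
\[
|\Delta|\le C\Big(\frac1{\sqrt n}+\frac\epsilon{\sqrt{\log(e+n\epsilon^2)}}\Big),\qquad|v|\le C\Big(\frac1{\sqrt n}+\frac\epsilon{\log(e+n\epsilon^2)}\Big).
\]
This proves the claim when $n\epsilon^2\lambda^2\le1$.

\medskip
\noindent{\bf The polynomial bound.} Let $n\epsilon^2\lambda^2>1$. Label the true and the selected candidates by $1$ and $2$, in the order that makes $|\kappa_1|\le|\kappa_2|$. Then $|\kappa_2|\ge\lambda$. Take $\psi=\vp_{F_{0,2}}/\vp_{F_{0,1}}$, which at most changes the signs of $\Delta$ and $v$. In this step, $F_j$ and $D_j$ denote the measures~\eqref{eq:line} of candidate $j$. Put $\rho:=\kappa_1/\kappa_2$ and $K:=\rho\delta_0+(1-\rho)H_1$. By~\eqref{eq:line},
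\begin{equation}\label{eq:key}
F_{0,2}-F_{0,1}*K=(F_2-F_1)-(D_2-D_1)/\kappa_2 .
\end{equation}
So~\eqref{eq:close} gives $\|\vp_{F_{0,1}}(\psi-\vp_K)\|\le2\eta/\lambda$. As $|\rho|\le1$, the measure $K$ is a probability measure. Its mass off zero is $s=(1-\rho)\bar\pi_1\le\min(2\epsilon_0,C\epsilon)$.

If $|\kappa_1|<\lambda/2$, then candidate $1$ is the selected one, and it was selected under the rule for $p_n<1/8$. Hence $s\le1/4$. If $|\kappa_1|\ge\lambda/2$, interchanging the labels in~\eqref{eq:key} gives
\[
\|\vp_{F_{0,2}}(1/\psi-\vp_{K'})\|\le4\eta/\lambda,\qquad K':=\rho^{-1}\delta_0+(1-\rho^{-1})H_2,
\]
and $K'$ has constant sign off zero.

Choose a constant $\tau\le1/2$ such that $\tau^2(\Delta^2+|v|)\le1/10$ for all pairs of candidates. On $[0,1]$, the weights $|\vp_{F_{0,j}}|^2\phi$ are bounded below. Averaging over $t\in[\tau/2,\tau]$, we find a $t$ such that $|\psi-\vp_K|$, and in the second case also $|1/\psi-\vp_{K'}|$, is at most
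\[
\zeta:=C\eta/\lambda=C'\epsilon(n\epsilon^2\lambda^2)^{-1/2}
\]
at both $t$ and $2t$. Apply Lemma~\ref{lem:poly}, with $a=\Delta t$ and $b=vt^2$, to the images of $K$ and $K'$ under $u\mapsto tu$. It gives
\[
|\Delta|\le C\epsilon(n\epsilon^2\lambda^2)^{-1/8},\qquad|v|\le C\epsilon(n\epsilon^2\lambda^2)^{-1/4}.
\]
Taking the better of the logarithmic and the polynomial bound finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}, part 2}

Let $m$ be uniform on two points $x_0,x_1$ with $w(x_j)=j$. Suppose we are given $F_0$, a number $\kappa\in[0,1/2]$, and a probability measure $H$ with mass $\bar\pi\in(0,1/2)$ off zero. We obtain a parameter with enrichment $\kappa$ by setting $\pi(x_0)=\bar\pi(1-2\kappa)$ and $\pi(x_1)=\bar\pi(1+2\kappa)$. Its two conditional laws are $F\mp2D$.

For the terms $n^{-1/2}$, fix $H$ and $\kappa=\lambda$, and change $(\mu,\sigma^2)$ from $(0,1)$ to $(c/\sqrt n,1+c/\sqrt n)$. Convolution does not increase Kullback--Leibler divergence, so the two-point bound applies for small $c$.

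For the other terms, we build two parameters whose marginals nearly agree up to a high frequency and whose measures $D$ nearly agree in three moments. Put
\[
a:=(4B)^{-1/2},\qquad p:=\epsilon/2,\qquad s:=(1-\rho)p/\rho,\qquad\Delta:=sa,\qquad v:=4sa^2,
\]
where $\rho\in(1/2,1)$ is a universal constant close to $1$. The constants $C$ below do not depend on $\rho$. Write $N:=\N(\Delta,v)$ and let $W\sim N$. Then $\Delta\le\sqrt v\le a\le1/2$, and $v$ is small. For a signed measure with density $f$, put $\|f\|_*^2:=\int f^2/\phi$.

\medskip
\noindent{\bf Step 1: the parameter $\vt'$.} Let $g$ be the probability density proportional to
\[
a^{-1}(1+|u|/a)^{-6}e^{-u^2}.
\]
Its normalizing constant lies between two universal positive constants. Its odd moments vanish, and its second moment is at most $a^2/6$, the value without the Gaussian factor. Let $G_0:=(g+Q)/2$, where $Q$ is a two-point law chosen so that the first three moments of $G_0$ are
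\begin{equation}\label{eq:mom}
a,\qquad(4-s)a^2,\qquad(s^2-12s)a^3 .
\end{equation}
This requires $Q$ to have mean $2a$, a variance in $[3a^2,4a^2]$ and a third moment of order at most $a^3$. A two-point law exists with any mean, positive variance and third moment, and here its atoms lie in $[-Ca,Ca]$. Define $\vt'$ by
\[
F_0':=\N(\Delta,1+v),\qquad H':=(1-p)\delta_0+pG_0,\qquad\kappa':=\lambda/\rho .
\]
It belongs to $\mathcal G(\epsilon,\lambda)$. Consider
\[
\nu_1:=N-\rho\delta_0-(1-\rho)N*H'=\rho\{(N-\delta_0)-sN*(G_0-\delta_0)\}.
\]
By~\eqref{eq:mom}, the first three moments of $sN*(G_0-\delta_0)$ are $sa$, $s(4+s)a^2$ and $s^2(s+12)a^3$. These are also the moments of $N$. So the moments of $\nu_1$ of orders $0$ to $3$ vanish.

By the Hermite expansion, the remainder of $\phi(\cdot-u)$ after its cubic Taylor polynomial in $u$ has squared $\|\cdot\|_*$-norm $\sum_{j\ge4}u^{2j}/j!\le u^8e^{u^2}$. Also $\int e^{u^2}dG_0\le C$, $\int u^4e^{u^2}dG_0\le Ca^4$ and $\E W^4e^{W^2}\le Cs^2a^4$. Using $(u+W)^2/2\le u^2+W^2$, we obtain
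\begin{equation}\label{eq:nu1}
\|\phi*\nu_1\|_*\le\int u^4e^{u^2/2}\,d|\nu_1|\le Csa^4.
\end{equation}

\medskip
\noindent{\bf Step 2: a small density that imitates $N-\delta_0$.} Fix a real Schwartz function $\Lambda$ whose Fourier transform equals $1$ on $[-1,1]$, and put $\Lambda_a(u):=a^{-1}\Lambda(u/a)$. Define
\[
\nu_0(du):=e^{u^2}(N-\delta_0)(du),\qquad\ell(u):=e^{-u^2}(\Lambda_a*\nu_0)(u).
\]
For smooth $f$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\E f(W)-f(0)|\le\Delta|f'(0)|+\E\Big[W^2\sup_{|z|\le|W|}|f''(z)|\Big].
\end{equation}
For $f(z)=e^{z^2}\Lambda_a(u-z)$ and $j\le2$, we have
\[
|f^{(j)}(z)|\le Ca^{-1-j}e^{2z^2}(1+|z|/a)^6(1+|u|/a)^{-6}.
\]
Since $\E[W^2e^{2W^2}(1+|W|/a)^6]\le Csa^2$, it follows that
\begin{equation}\label{eq:ell}
|\ell|\le Csg.
\end{equation}

Next, \eqref{eq:taylor} with $f(z)=e^{z^2+itz}$ gives $|\vp_{\nu_0}(t)|\le Cs(1+t^2)$. Put $\nu_2:=\nu_0-\Lambda_a*\nu_0$. Its Fourier transform satisfies the same bound and vanishes for $|t|\le1/a$, and $N-\delta_0-\ell=e^{-u^2}\nu_2$. Now
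\[
\phi(y-u)e^{-u^2}=\phi(0)\,e^{-y^2/3}\,e^{-3(u-y/3)^2/2}.
\]
Writing the last factor as a Fourier integral, we get
\[
|\phi*(N-\delta_0-\ell)(y)|\le Ce^{-y^2/3}\int e^{-t^2/6}|\vp_{\nu_2}(t)|\,dt\le Cs\,e^{-y^2/3}e^{-1/(8a^2)}.
\]
Because $e^{-2y^2/3}/\phi(y)$ is integrable,
\begin{equation}\label{eq:nu2}
\Big|\int\ell\Big|\le\|\phi*(N-\delta_0-\ell)\|_*\le Cs\,e^{-1/(8a^2)}.
\end{equation}

\medskip
\noindent{\bf Step 3: the parameter $\vt$.} Each of the events $\{0\le W\le a\}$ and $\{-a\le W\le0\}$ has probability at least $c$. On the one that matches the sign of $u$, we have $g(u-W)\ge g(\max(|u|,a))\ge cg(u)$. Hence $N*G_0\ge cg$. By~\eqref{eq:ell}, $|\ell|\le\frac p2N*G_0$ if $\rho$ is close enough to $1$. So $(1-p)\ell+pN*G_0$ is a nonnegative density, with mass $\bar\pi\in[p/2,3p/2]$. Define $\vt\in\mathcal G(\epsilon,\lambda)$ by
\[
F_0:=\N(0,1),\qquad H:=(1-\bar\pi)\delta_0+(1-p)\ell+pN*G_0,\qquad\kappa:=\lambda.
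\]

\medskip
\noindent{\bf Step 4: the distance.} We have $N*H'-H=(1-p)\{N-\delta_0-\ell+(\int\ell)\delta_0\}$. So~\eqref{eq:nu2} gives $\|F'-F\|_*\le Cse^{-1/(8a^2)}$. By~\eqref{eq:line},
\[
D'-D=\kappa'\{\rho(F'-F)-\phi*\nu_1\}.
\]
Under $\vt$ we have $\pi\le9/16$, so both conditional densities are at least $\phi/3$. With~\eqref{eq:nu1}, this gives
\[
n\chi^2(P_{\vt'},P_\vt)\le Cns^2\big(e^{-1/(4a^2)}+\lambda^2a^8\big)\le C(1-\rho)^2\,n\epsilon^2\big(e^{-B}+\lambda^2B^{-4}\big)\le2C(1-\rho)^2 .
\]
For $\rho$ close enough to $1$, the laws of the two samples are within total variation distance $1/2$. The null means differ by $\Delta\ge c\epsilon B^{-1/2}$. The null variances lie in $[1,2]$ and differ by $v\ge c\epsilon/B$. The two-point bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rootn}}

On the event $\Omega_n$ of Appendix~\ref{sec:upper} the true candidate is feasible, which proves the coverage claim. Now fix $\vt$ with $\kappa\ne0$, let constants depend on $\vt$, and work on $\Omega_n$ on the standardized scale. The standardized $H$ is the original one rescaled by a factor in a compact subset of $(0,\infty)$.

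Take any feasible candidate. Since $\|\vp_D\|\ge c$ and $\|\vp_{D'}\|\le2|\kappa'|$, \eqref{eq:close} gives $|\kappa'|\ge c$ for large $n$. Identity~\eqref{eq:key} holds whenever $\kappa_2\ne0$. Applying it with the truth as candidate $1$, we get
\[
\psi-1=(1-\kappa/\kappa')(\vp_H-1)+O(\eta)\qquad\text{in }L^2[-1,1].
\]
Also $\psi(t)-1=i\Delta t-vt^2/2+O(\Delta^2+v^2)$ on $[-1,1]$.

The functions $it$, $t^2$ and $\vp_H(t)-1$ are linearly independent over $\R$ on $[-1,1]$. Otherwise $\vp_H$ would be quadratic near zero, so $H$ would have fourth moment zero, although $H\ne\delta_0$. By continuity, the independence is uniform over the compact range of scale factors. Hence
\[
|\Delta|+|v|\le C(\eta+\Delta^2+v^2).
\]
Lemma~\ref{lem:log} with $\epsilon_1=1$ shows that $\Delta$ and $v$ tend to zero uniformly over feasible candidates. So $|\Delta|+|v|\le C\eta$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:np}, part 1}

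Put $\tau:=\gamma/2$. The following lemma is a quantitative form of the fact that a light-tailed law is not a geometric sum. It places no condition on $H'$.

\begin{lemma}\label{lem:geo}
Let $\beta>1$, $\vt\in\mathcal A(\beta,\gamma)$, $\gamma\le|\rho|\le1$ and $K:=\rho\delta_0+(1-\rho)H$. Let $H'$ be a probability measure such that $E:=\vp_H-\vp_K\vp_{H'}$ satisfies $\int_{-\tau}^\tau|E(t)|^2dt\le\zeta^2$. If $\zeta$ is below a constant depending on $(\beta,\gamma)$, then
\[
1-\rho\le C\exp\Big\{-c\Big(\frac{\log(1/\zeta)}{\log\log(1/\zeta)}\Big)^{1-1/\beta}\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that there is a constant $c_1\in(0,1)$ such that $\zeta\le c_1$ implies $H'(\{c_1\le|u|\le1/c_1\})\ge c_1$. If not, take a counterexample $(H_j,\rho_j,H_j')$ for each $c_1=1/j$. The measures $H_j$ are tight. Along a subsequence, $\rho_j\to\rho\ne0$, the $H_j$ converge weakly to some $H$ with $H(\{|u|\ge\gamma\})\ge\gamma^2$, and the $H_j'$ converge vaguely to $p\delta_0$ for some $p\in[0,1]$.

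By the Riemann--Lebesgue lemma, $\vp_{H_j'}\to p$ weakly in $L^2[-\tau,\tau]$. Since $\vp_{H_j}\to\vp_H$ uniformly there, $\vp_H=p\{\rho+(1-\rho)\vp_H\}$ on $[-\tau,\tau]$. Setting $t=0$ gives $p=1$. Then $\vp_H=1$ on $[-\tau,\tau]$, so $H=\delta_0$, a contradiction. This proves the claim. Reflecting all measures if necessary, we may assume
\begin{equation}\label{eq:mass}
H'([c_1,1/c_1])\ge c_1/2.
\end{equation}

\emph{Step 2.} Let $k$ be the largest integer with $k\zeta\le(\tau/(4k))^{2k}$. Then $k$ is of order $\log(1/\zeta)/\log\log(1/\zeta)$. Put $A:=(4k)^{1/\beta}/\gamma\ge1$. Averaging $\sum_{j=1}^k|E(2j\omega)|^2$ over $\omega\in[\tau/(4k),\tau/(2k)]$, we find $\omega$ in this interval with $|E(2j\omega)|\le Ck\zeta$ for all $|j|\le k$. The test function
\[
q(u):=\sin^{2k}\{\omega(u+2A)\}\ge0
\]
is a combination of the functions $e^{2ij\omega u}$, $|j|\le k$, whose coefficients have moduli summing to one. Hence
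\begin{equation}\label{eq:test}
\int q\,d(K*H')\le\int q\,dH+Ck\zeta .
\end{equation}
Since $\beta>1$, we have $\omega(3A+1/c_1)\le1$ for small $\zeta$.

\emph{Step 3.} Put $I:=\int_{|u|\le A}q\,dH$. The atom of $H$ at zero gives $I\ge\frac12(\omega A)^{2k}\ge\frac12k\zeta$. For $\beta<\infty$, the function $u^{2k}e^{-(\gamma u)^\beta}$ decreases on $[A,\infty)$. Therefore
\[
\int_{|u|>A}q\,dH\le\int_{|u|>A}(3\omega|u|)^{2k}dG\le2(3\omega A)^{2k}e^{-4k}\le4I.
\]
For $\beta=\infty$ this integral is zero. So the right side of~\eqref{eq:test} is at most $CI$.

For the left side, note that $K=(1-\rho)H$ off zero and $K(\{0\})\ge1-2\bar\pi\ge2\gamma$. Hence $K\ge\gamma(1-\rho)H$. Let $|u|\le A$ and $u'\in[c_1,1/c_1]$. On $(0,1]$, the sine is increasing and $(\log\sin x)'\ge1/(2x)$. It follows that
\[
q(u+u')\ge q(u+c_1)\ge e^{c_1k/(4A)}q(u).
\]
By~\eqref{eq:mass}, the left side of~\eqref{eq:test} is at least $\gamma(1-\rho)(c_1/2)e^{c_1k/(4A)}I$. Dividing by $I$ gives $1-\rho\le C\exp(-ck^{1-1/\beta})$.
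\end{proof}

We now prove the upper bound. By~\eqref{eq:xi}, the event $\xi_n\le n^{-1/4}/2$ has probability at least $1-16/\sqrt n$. We work on this event. If $H'(\{0\})\ge1/2$, then $|\vp_{H'}|\le1$ and $|\vp_{H'}-1|\le1$. So replacing $(F_n,D_n)$ by $(F,D)$ changes the norm in~\eqref{eq:adm} by at most $\xi_n$. With $\rho=\kappa/\kappa'$ and $K$ as in Lemma~\ref{lem:geo}, \eqref{eq:line} gives
\begin{equation}\label{eq:resid}
\vp_D\vp_{H'}-\kappa'\vp_F(\vp_{H'}-1)=\kappa'\vp_{F_0}(\vp_H-\vp_K\vp_{H'}).
\end{equation}
This vanishes at $(\kappa',H')=(\kappa,H)$. Rounding $\kappa$ away from zero to the grid changes its norm by at most $1/n$, so the rounded value is admissible. Thus $|\hat\kappa|\ge|\kappa|\ge\gamma$, and $\rho:=\kappa/\hat\kappa$ satisfies $\gamma\le|\rho|\le1$.

The second condition defining $\mathcal A(\beta,\gamma)$ gives $|\vp_{F_0}|\ge\frac34\cos\frac12-\frac14\ge\frac14$ on $[-\tau,\tau]$. By~\eqref{eq:adm} and~\eqref{eq:resid}, Lemma~\ref{lem:geo} applies with $\zeta=Cn^{-1/4}$. Finally, $F-D/\hat\kappa-F_0=(1-\rho)(F-F_0)$, so
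\[
\|\hat F_0-F_0\|_\infty\le\|F_n-F\|_\infty+\gamma^{-1}\|D_n-D\|_\infty+C\exp(-cL_n^{1-1/\beta}).
\]
The first two terms have expectation at most $C/\sqrt n$, by the maximal inequality for bounded VC-subgraph classes~\cite[Theorems 2.6.7 and 2.14.1]{VW}. Off the event, the loss is at most one. Decreasing $c$ absorbs these contributions for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:np}, part 2, and the case $\beta=1$}

We construct a light-tailed law that shares many moments with a geometric sum. Let $Q$ be uniform on $[-1,1]$. For a large integer $L$, put $J:=\lfloor L^{1/\beta}\rfloor$ and $s:=e^{-10L/J}$. Write
\[
\Gamma:=\Gamma_{1-s}(Q)=(1-s)\sum_{j\ge1}s^{j-1}Q^{*j}=M+R,
\]
where $M$ collects the terms with $j\le2J$.

\medskip
\noindent{\bf Step 1: matching moments.} Let $P_l$ be the Legendre polynomials. Define
\[
p(u):=\mathbf 1\{|u|\le J/2\}\sum_{l<L}\frac{2l+1}JP_l(2u/J)\int P_l(2z/J)\,R(dz).
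\]
By orthogonality, $p$ and $R$ have the same moments of orders $0,\dots,L-1$. We have $|P_l(x)|\le1$ for $|x|\le1$ and $|P_l(x)|\le(2|x|)^l$ for $|x|\ge1$. For $j=2J+1+i$ with $i\ge0$, we also have $4j/J\le12e^{i/J}$. Hence
\[
|p|\le L^2\sum_{j>2J}s^{j-1}(4j/J)^L\le2L^2\,12^Ls^{2J}.
\]
By induction, the density of $Q^{*j}$ is at least $4^{-j}$ on $[-j/2,j/2]$. So the density of $M$ is at least $s^J4^{-L}$ on $[-J/2,J/2]$, and
\[
|p|\le2L^2\,48^Le^{-10L}M\le M/2 .
\]
Thus $G:=M+p$ is a probability density on $[-2J,2J]$ with the same moments of order less than $L$ as $\Gamma$. Moreover, $G\to Q$ in total variation as $L\to\infty$.

If $\beta=\infty$, then $G$ is supported on $[-2,2]$. If $\beta<\infty$ and $j\le2J$, then $(\gamma j)^\beta\le jJ^{\beta-1}\le jL/J$. Therefore
\[
\int e^{|\gamma u|^\beta}dG\le\frac32\Big(e^\gamma+\sum_{j\ge2}e^{-(9j-10)L/J}\Big)\le2.
\]

\medskip
\noindent{\bf Step 2: the two parameters.} Let $m$ be uniform on $x_0,x_1$ with $w(x_j)=j$, and let $\pi(x_0)=1/8$ and $\pi(x_1)=3/8$. Let $F_0$ have density $f_0(y)\propto(\sin y/y)^4$. Put $K:=(1-s)\delta_0+sG$ and
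\[
\vt:=(m,\pi,F_0,G),\qquad\vt':=\Big(m,\ \frac{\pi-s}{1-s},\ F_0*K,\ Q\Big).
\]
Both have enrichment at least $1/4$. Since $s\le e^{-10}$, both belong to $\mathcal A(\beta,\gamma)$ when $\gamma$ is below a universal constant.

We have $(1-\pi')K+\pi'G=(1-\pi)\delta_0+\pi G$. So the conditional laws differ by $\pi'F_0*\nu$, where $\nu:=K*Q-G$. The geometric sum satisfies $\Gamma=((1-s)\delta_0+s\Gamma)*Q$, and $G$ matches its moments. Hence the moments of $\nu$ of order less than $L$ vanish. Also, $\nu$ has total variation norm at most $2$ and is supported on $[-3J,3J]$.

\medskip
\noindent{\bf Step 3: the distance.} The function $f_0$ is entire of exponential type $4$. Bernstein's inequality~\cite[Chapter 11]{Boas} states that $\|f'\|_1\le4\|f\|_1$ for every integrable function of this type, so $\|f_0^{(L)}\|_1\le4^L$. By Taylor's formula,
\[
\|f_0*\nu\|_1\le\frac{2(12J)^L}{L!}\le2\big(12eL^{1/\beta-1}\big)^L.
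\]
For $L=\lceil CL_n\rceil$ with $C$ large enough, this is at most $1/n$ for all large $n$. The laws of the two samples are then within total variation distance $1/2$. On the other hand, since $G\to Q$,
\[
\|F_0'-F_0\|_\infty=s\|F_0*G-F_0\|_\infty\ge cs\ge c\exp(-20L^{1-1/\beta}).
\]
The two-point bound proves part 2.

\medskip
For $\beta=1$, use the same two parameters with $s=e^{-10}$ and $G=\Gamma$. Then $\int e^{\gamma|u|}dG\le\sum_{j\ge1}s^{j-1}e^{\gamma j}\le2$, so both belong to $\mathcal A(1,\gamma)$. Now $\nu=0$, so $P_{\vt'}=P_\vt$ while $F_0'\ne F_0$. Neither parameter depends on $n$, so the minimax risk is bounded away from zero. \qed

\end{document}
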